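# Exact Quantum Kolmogorov Complexity of Emitted Strings: A Brudno Theorem with a Different Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Brudno theorem says that vectors in a suitable typical subspace of an ergodic source have complexity rate close to the von Neumann entropy rate $s$, both at small fixed accuracy and at arbitrary accuracy. We ask the same question about the strings that an ergodic source of pure signal states actually emits. At arbitrary accuracy their complexity rate converges almost surely to a different quantity $r\ge s$, which is determined by the linear dependencies among the strings and can be strictly larger than $s$. For every finite alphabet, with no arithmetic assumption on the letters, accuracy $2^{-an}$ already costs almost $r$ qubits per letter when $a$ is large. For infinite alphabets this can fail. For a fixed ergodic process on finitely many letters, the sublevel sets of $r$, as a function of the letter states, are algebraic sets defined over $\mathbb Q$.

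## 1. Introduction

Brudno's theorem [9] concerns the output of a classical ergodic source: almost every emitted sequence has Kolmogorov complexity per symbol equal to the entropy rate.

Benatti, Krüger, Müller, Siegmund-Schultze and Szkoła [4] proved a quantum counterpart for two versions of the complexity of Berthiaume, van Dam and Laplante [5]. The first, $QC^\delta$, is the length of the shortest quantum program that reproduces a state within trace distance $\delta$. The second, $QC^{\searrow0}$, requires a single program that works for every requested accuracy. Their theorem provides typical subspaces in which every vector has both complexities close to $ns$, for small $\delta$.

Consider now a source that emits pure, possibly non-orthogonal, signal states $v_1,v_2,\dots$. Its output $v_1\otimes\cdots\otimes v_n$ is usually close to a typical subspace, but need not belong to it. A tolerance $\delta$ absorbs this discrepancy, whereas $QC^{\searrow0}$ has no tolerance. The theorem therefore leaves open the most literal version of Brudno's question: *what is the complexity $QC^{\searrow0}$ of the string that was emitted?*

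We show that the rate exists almost surely and identify it as a *span entropy rate* $r$. For example, let the source emit $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, $|0\rangle$ and $|1\rangle$ independently, with probabilities $\frac34,\frac18,\frac18$. Then $s\approx0.544$ and the Shannon entropy is $h\approx1.061$, while $r\approx0.811$. Thus the two complexities, which agree on the typical subspaces of [4], differ linearly in $n$ on the emitted strings.

Since $r$ is defined by exact linear relations, one may suspect that no finite accuracy detects it. Our second result says that, for finite alphabets, exponential accuracy does. A direct estimate cannot show this: exponentially many vectors are involved, and their coordinates may be transcendental numbers that are extremely well approximated by algebraic ones. The proof combines the tensor structure with an estimate for integer polynomials. The same method shows that $r$ depends on the letters in the way the rank of a matrix depends on its entries.

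The closest earlier work is on lossless coding. Boström and Felbinger [8] introduced the base length of a quantum code word. For a single use of a finite ensemble, Rogers and Nagarajan [26] expressed the optimal expected base length, to within one qubit, through a greedy chain of subspaces. Their entropy is the one-block quantity in our Definition 1. Müller, Rogers and Nagarajan [23] found the exact one-shot optimum and showed that it is within one qubit of the Shannon entropy for linearly independent states; see also [1]. Koashi and Imoto [17] studied error-free compression in a blind model, and Mora and Briegel [20] studied classical descriptions of emitted strings. Later results of Brudno or Shannon–McMillan–Breiman type [3, 6] concern other notions of complexity and randomness. Lower bounds on the exact rank of sets of columns of Kronecker products appear in [15]. We know of no earlier determination of the rate of $QC^{\searrow0}$ on emitted strings. The sources of individual techniques are named where they are used.

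Section 2 introduces the sources and their span entropy, and Section 3 states the results. Section 4 collects what we need about quantum Turing machines. The proofs are in Section 5.

## 2. Ergodic Signal Sources

Logarithms are to base 2, $h_2$ is the binary entropy, and $S$ is the von Neumann entropy. Let $\mathcal K=\mathbb C^d$, where $d\ge2$ is a power of two, so that unit vectors in $\mathcal K^{\otimes n}$ are qubit strings.

An *ergodic signal source* consists of an ergodic probability-preserving system $(\Omega,\mathbb P,T)$ and a measurable map $v$ from $\Omega$ to the unit sphere of $\mathcal K$. It emits the strings
$$\psi_n(\omega)=v(\omega)\otimes v(T\omega)\otimes\cdots\otimes v(T^{n-1}\omega).$$
The operators $\rho^{(n)}=\mathbb E|\psi_n\rangle\langle\psi_n|$ define a shift-invariant state of the spin chain, with entropy rate $s=\lim\frac1nS(\rho^{(n)})$. We make no computability assumption on $\mathbb P$ or $v$.

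The source is *Bernoulli* if the $v\circ T^j$ are independent. It has a *finite alphabet* if $v=u_X$ for unit vectors $u_1,\dots,u_m$ and a random label $X\in\{1,\dots,m\}$. In that case $h$ denotes the entropy rate of the process $(X\circ T^j)_j$, and for a word $x$ we write $u_x=u_{x_1}\otimes\cdots\otimes u_{x_n}$.

**Definition 1 (Span Entropy).** Let $\psi$ be a random unit vector in a Hilbert space $E$ of dimension $K<\infty$. Let $F$ be the least concave function on $[0,K]$ such that
$$F(\dim V)\ge\mathbb P(\psi\in V)\quad\text{for all subspaces }V\subset E.$$
Its slopes $\lambda_j=F(j)-F(j-1)$ form a non-increasing probability vector. The *span entropy* of $\psi$ is $L(\psi)=-\sum_j\lambda_j\log\lambda_j$.

The graph of $F$ is a Harder–Narasimhan polygon. It does not change if an invertible linear map is applied to $\psi$ and the result is normalized.

A *code* on $E$ is an orthonormal basis $(f_j)$ together with lengths $w_j\in[0,\infty]$ such that $\sum_j2^{-w_j}\le1$. The *base length* of $\psi$ is
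$$w(\psi)=\max\{w_j:\langle f_j|\psi\rangle\ne0\}.$$
For finite ensembles, part (a) of the next lemma is essentially [26, Thm. 22].

**Lemma 1 (Properties of Span Entropy).** *Let $\rho=\mathbb E|\psi\rangle\langle\psi|$.*

*(a) $L(\psi)$ is the minimum of $\mathbb E\,w(\psi)$ over all codes. It is attained by a code with $w_j=-\log\lambda_j$.*

*(b) $L(\psi\otimes\psi')\le L(\psi)+L(\psi')$ for every joint distribution of $\psi$ and $\psi'$.*

*(c) $L(\psi)\ge S(\rho)$, with equality if and only if $\psi$ is almost surely an eigenvector of $\rho$.*

*(d) $L(\psi)\le1+\log\dim V+\mathbb P(\psi\notin V)\log K$ for every subspace $V\neq0$.*

**Proof.** Order a given code so that $w_1\le\dots\le w_K$. The vector $\psi$ lies in the span of $f_1,\dots,f_j$ with probability at most $\lambda_1+\dots+\lambda_j$. Stochastic domination and Gibbs' inequality give
$$\mathbb E\,w(\psi)\ge\sum_j\lambda_jw_j\ge L(\psi).\tag{1}$$

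Put $\mu(V)=\mathbb P(\psi\in V)$. By Fatou's lemma, $\mu$ is upper semicontinuous on each Grassmannian. Hence, for each corner $j$ of $F$, there is a subspace $V_j$ of dimension $j$ with $\mu(V_j)=F(j)$. These subspaces are nested. Indeed, suppose that $j<j'$ are corners and $\dim(V_j\cap V_{j'})=j-i$ with $i>0$. From
$$\mu(V_j)+\mu(V_{j'})\le\mu(V_j\cap V_{j'})+\mu(V_j+V_{j'})$$
we get $i\lambda_j\le F(j)-F(j-i)\le F(j'+i)-F(j')\le i\lambda_{j+1}$, although $\lambda_j>\lambda_{j+1}$.

Add $V_0=0$ and $V_K=E$ to the chain, choose an adapted orthonormal basis, and put $w_j=-\log\lambda_j$. For consecutive members $V_j\subset V_{j'}$, the event $\psi\in V_{j'}\setminus V_j$ has probability $(j'-j)\lambda_{j'}$, and on it $w(\psi)=-\log\lambda_{j'}$. This proves (a).

For (b), take the tensor product of optimal codes and add the lengths.

For (c), let $\tau_*=\sum_j\lambda_j|f_j\rangle\langle f_j|$ belong to the optimal code. Then
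$$L(\psi)=\mathbb E\,w(\psi)\ge-\mathbb E\langle\psi|\log\tau_*|\psi\rangle=-\operatorname{Tr}\rho\log\tau_*\ge S(\rho).$$
Equality forces $\tau_*=\rho$ and forces $\psi$ to be almost surely an eigenvector of $\tau_*$. Conversely, if $\psi$ is almost surely an eigenvector of $\rho$, the spectral decomposition of $-\log\rho$ is a code of expected base length $S(\rho)$.

For (d), use the length $1+\log\dim V$ on $V$ and $1+\log K$ on $V^\perp$. ∎

By (b) and stationarity, the *span entropy rate*
$$r=\lim_{n\to\infty}\frac1nL(\psi_n)=\inf_n\frac1nL(\psi_n)$$
exists. By (c), $s\le r\le\log d$.

For a finite alphabet, $F(j)$ is at least the total probability of the $j$ most likely words, so $r\le h$. If the letters are linearly independent, a subspace of dimension $j$ contains at most $j$ words, so $r=h$.

## 3. Main Theorems

We identify a unit vector with its projector. The two complexities are defined in Section 4.

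**Theorem 1 (Brudno Theorem for Emitted Strings).** *For every ergodic signal source, almost surely*
$$\lim_{n\to\infty}\frac1nQC^{\searrow0}(\psi_n)=r.$$

The next theorem says at what accuracy the excess of $r$ over $s$ has to be paid.

**Theorem 2 (Accuracy Threshold).** *Let $\varepsilon>0$.*

*(i) For every ergodic signal source there is $a>0$ such that almost surely*
$$\limsup_{n\to\infty}\frac1nQC^{2^{-an}}(\psi_n)\le s+\varepsilon.$$

*(ii) For every finite alphabet there is $a_0<\infty$, depending only on $\varepsilon$ and the letters, with the following property. For every ergodic source on this alphabet and every $a\ge a_0$, almost surely*
$$r-\varepsilon\le\liminf_{n\to\infty}\frac1nQC^{2^{-an}}(\psi_n)\le\limsup_{n\to\infty}\frac1nQC^{2^{-an}}(\psi_n)\le r.$$
*If the letters have algebraic coordinates, this also holds with $\varepsilon=0$.*

*(iii) There is an ergodic qubit source with an infinite alphabet for which $s=0$, $r=1$ and $QC^{2^{-n^2}}(\psi_n)=O(\log n)$.*

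Part (ii) rests on a statement of linear algebra. It says that every set of columns of a Kronecker power of a fixed matrix has nearly the same exact and numerical rank, on the exponential scale.

**Theorem 3 (Stability of Rank).** *Let $u_1,\dots,u_m\in\mathcal K$ be unit vectors and let $\varepsilon>0$. There is $a>0$ such that, for every $n\ge1$ and every subspace $V\subset\mathcal K^{\otimes n}$,*
$$\dim\operatorname{span}\{u_x:\operatorname{dist}(u_x,V)\le2^{-an}\}\le2^{1+\varepsilon n}\dim V.$$
*If the $u_i$ have algebraic coordinates, this also holds with $\varepsilon=0$.*

We now keep the label process fixed and vary the letters. The rate $r(u)$ depends only on the lines that they span.

**Theorem 4 (Algebraic Dependence on the Letters).** *Fix a stationary ergodic process on $m$ labels. For every real $c$, the set*
$$\{u\in(\mathbb{CP}^{d-1})^m:r(u)\le c\}$$
*is the common zero set of finitely many multihomogeneous polynomials with rational coefficients.*

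For instance, four distinct qubit letters enter $r$ only through their cross-ratio. By Theorem 4, $r$ attains its maximum at every transcendental cross-ratio, and only finitely many cross-ratios lower it by any given positive amount. Section 5.6 gives an example in which $r$ does drop.

Theorem 4 is analogous to the theorem of Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam on asymptotic tensor rank [10]. Their proof uses invariance under permutations of the tensor factors, which a correlated source does not have.

Finally, no regularization is needed for independent letters.

**Proposition 1 (Bernoulli Sources).** *For a Bernoulli source,*
$$r=L(v)=\sup_{g\in GL(\mathcal K)}S(\rho_g),\qquad\rho_g=\mathbb E\,\frac{g|v\rangle\langle v|g^*}{\|gv\|^2}.$$
*In particular, $r=s$ if and only if almost every letter is an eigenvector of $\rho^{(1)}$. For $d=2$ we have $r=h_2(\max\{p,\frac12\})$, where $p$ is the largest probability of a single pure state.*

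## 4. QTMs and Quantum Kolmogorov Complexity

Let $\mathfrak U$ be the universal quantum Turing machine (QTM) fixed in [4]. A program of length at most $c$ is a density operator $\sigma$ on $\bigoplus_{j\le c}(\mathbb C^2)^{\otimes j}$, a space of dimension $2^{c+1}-1$. With $\|A\|_{\rm Tr}=\frac12\operatorname{Tr}|A|$, one defines
$$QC^\delta(\psi)=\min\{\ell(\sigma):\|\mathfrak U(\sigma)-\psi\|_{\rm Tr}\le\delta\},$$
$$QC^{\searrow0}(\psi)=\min\{\ell(\sigma):\|\mathfrak U(k,\sigma)-\psi\|_{\rm Tr}\le1/k\text{ for all }k\in\mathbb N\}.$$
Here $\ell(\sigma)$ is the length of $\sigma$, and $k$ is supplied as a classical prefix. We use two facts from [4].

**(A) Machines are quantum operations** [4, Lemma 1]. Wherever it is defined, $\mathfrak U$ agrees with a completely positive trace-preserving map. Since adding a prefix is an isometry, the same holds for $\mathfrak U(k,\cdot)$ for each $k$.

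**(B) Decompression** [4, Sect. 5.2]. Suppose that a classical program of $p$ bits lists integer vectors spanning a subspace $W\subset\mathcal K^{\otimes n}$. Then every unit vector $\phi\in W$ satisfies
$$QC^{\searrow0}(\phi)\le\log\dim W+O(p).$$
If the program also outputs an integer $k$, the same bound holds for $QC^{1/k}(\phi)$.

In [4] the decompression algorithm is written for a particular $W$, but from step 8 on it uses only a list of integer vectors. It orthonormalizes them, completes them to a unitary matrix, and applies this matrix with accuracy $1/k$ to the compressed state padded with zeros. For the second assertion of (B), the number $k$ is computed instead of read.

The trace distance between a unit vector $\psi$ and its normalized projection onto $W$ is $\operatorname{dist}(\psi,W)$. Hence, if the program in (B) outputs $k\ge2$,
$$\operatorname{dist}(\psi,W)\le1/k\quad\Longrightarrow\quad QC^{2/k}(\psi)\le\log\dim W+O(p).\tag{2}$$

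## 5. Proofs of the Main Theorems

### 5.1 Lower Bound

The counting argument of [4, 5] bounds the number of orthogonal outputs of a machine. We need to bound the number of linearly independent ones. The use of a dilation in the following proof is familiar from converse theorems for visible coding [13].

**Lemma 2 (Linear Counting Argument).** *Let $\mathcal E$ be a quantum operation with input dimension $D$, and let $\delta\le\frac12$. Let $A$ be a finite set of unit vectors, each within trace distance $\delta$ of an output of $\mathcal E$. Then there is $A_0\subset A$ with $|A_0|\le D$ such that*
$$\operatorname{dist}(\psi,\operatorname{span}A_0)\le(D+1)\sqrt{2\delta}\qquad\text{for all }\psi\in A.$$

**Proof.** For each $\psi\in A$, some input $\sigma$ has $\langle\psi|\mathcal E(\sigma)|\psi\rangle\ge1-\delta$. By linearity we may take it to be a pure state $\phi_\psi$. If $J$ is a Stinespring isometry of $\mathcal E$, then
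$$J\phi_\psi=\psi\otimes e_\psi+\zeta_\psi,\qquad\|e_\psi\|^2\ge\tfrac12,\quad\|\zeta_\psi\|^2\le\delta.$$
Among the $\phi_\psi$, choose a basis $(\phi_\chi)_{\chi\in A_0}$ of their span that has maximal volume. By Cramer's rule, $\phi_\psi=\sum_{\chi\in A_0}c_\chi\phi_\chi$ with $|c_\chi|\le1$. Therefore
$$\Big\|\psi\otimes e_\psi-\sum_{\chi\in A_0}c_\chi\,\chi\otimes e_\chi\Big\|\le(D+1)\sqrt\delta.$$
Projecting the first factor onto $(\operatorname{span}A_0)^\perp$ gives the claim. ∎

**Corollary 1.** *For each integer $c\ge0$, the unit vectors $\psi\in\mathcal K^{\otimes n}$ with $QC^{\searrow0}(\psi)\le c$ span a space of dimension less than $2^{c+1}$.*

**Proof.** Suppose that $2^{c+1}$ of them are linearly independent. For every $k\ge2$, (A) and Lemma 2 put one of these within distance $2^{c+1}\sqrt{2/k}$ of the span of the others. This is false for large $k$. ∎

The second ingredient adapts the packing argument of Ornstein and Weiss [24] to subspaces.

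**Proposition 2 (Small Subspaces Are Eventually Missed).** *Let $0\le R<r$, and let $V_n\subset\mathcal K^{\otimes n}$ be subspaces with $\dim V_n\le2^{nR}$ for large $n$. Then almost surely $\psi_n\in V_n$ for only finitely many $n$.*

**Proof.** Suppose that $\psi_n\in V_n$ infinitely often with positive probability. By ergodicity, almost every orbit enters this event. Hence, with
$$V_n'=\sum_{0\le j<\sqrt n}\mathcal K^{\otimes j}\otimes V_{n-j},$$
almost surely $\psi_n\in V_n'$ infinitely often.

Fix $0<\varepsilon<\frac16$. Choose $M\ge1/\varepsilon$ such that $\dim V_n'\le2^{n(R+\varepsilon)}$ for $n\ge M$. Then choose $M'$ such that
$$G=\{\omega:\psi_n(\omega)\in V_n'\text{ for some }n\in[M,M']\}$$
has probability greater than $1-\varepsilon$.

Cut the sites $0,\dots,N-1$ into intervals from left to right. At site $i$, if $T^i\omega\in G$ and $i\le N-M'$, cut off an interval of a length $n\in[M,M']$ for which $\psi_n(T^i\omega)\in V_n'$. Otherwise cut off a single site. By the ergodic theorem, with probability tending to one there are at most $2\varepsilon N$ single sites.

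Consider all partitions into intervals that have at most $2\varepsilon N$ single sites and all other lengths at least $M$. Each has at most $3\varepsilon N$ parts, so there are at most $2^{Nh_2(3\varepsilon)}$ of them. To each, assign the tensor product of $\mathcal K$ for the single sites and $V_n'$ for the intervals of length $n\ge M$. The sum of these spaces contains $\psi_N$ with probability tending to one. Lemma 1(d) now gives
$$r\le R+\varepsilon+2\varepsilon\log d+h_2(3\varepsilon),$$
which is false for small $\varepsilon$. ∎

### 5.2 Upper Bound

Call a sequence of subspaces $W_n\subset\mathcal K^{\otimes n}$ *explicit* if integer vectors spanning $W_n$ are listed by a program of $O(\log n)$ bits. An optimal code need not be computable. We remove this obstacle with the symmetrization of [14, 16], in the form used in [4].

**Proposition 3 (Explicit Typical Subspaces).**

*(a) For every $R>r$ there is an explicit sequence with $\dim W_n\le2^{nR}$ for large $n$, such that almost surely $\psi_n\in W_n$ for all large $n$.*

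*(b) For every $R>s$ there are $b>0$ and an explicit sequence with the same dimension bound, such that almost surely $\operatorname{dist}(\psi_n,W_n)\le2^{-bn}$ for all large $n$.*

**Proof.** Fix $l$ and put $K=d^l$. Take orthonormal vectors $f_j\in\mathcal K^{\otimes l}$ with finite integer lengths $w_j$ such that $\sum_j2^{-w_j}\le1$. For an integer $c$, the space
$$U(q,c)=\operatorname{span}\{f_{j_1}\otimes\cdots\otimes f_{j_q}:w_{j_1}+\dots+w_{j_q}\le c\}$$
is spanned by at most $2^c$ vectors. It is contained in
$$W(q,c)=\operatorname{span}\{A^{\otimes q}|j_1,\dots,j_q\rangle:A\in M_K(\mathbb C),\ w_{j_1}+\dots+w_{j_q}\le c\},$$
where $|j\rangle$ runs through computational basis vectors. The span of the operators $A^{\otimes q}$ has a basis of at most $(q+1)^{K^2}$ integer matrices, namely the symmetrized tensor products of matrix units. So $W(q,c)$ is spanned by at most $(q+1)^{K^2}2^c$ integer vectors, computable from $l,q,c$ and $(w_j)$.

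For $0\le o<l$ let $q_o=\lfloor(n-o)/l\rfloor$, and put
$$W_n=\sum_{o=0}^{l-1}\mathcal K^{\otimes o}\otimes W(q_o,c)\otimes\mathcal K^{\otimes(n-o-lq_o)}.$$
If $c=O(n)$, this sequence is explicit and $\log\dim W_n\le c+O(\log n)$.

(a) Choose $l$ such that $L=L(\psi_l)$ satisfies $(L+2)/l<R$. Take an optimal code for $\psi_l$, discard the vectors of infinite length, and round the other lengths up. Almost surely $\psi_l$ lies in the span of the remaining vectors. By the ergodic theorem, almost surely
$$\sum_{i=0}^{n-l}w(\psi_l\circ T^i)\le n(L+2)$$
for all large $n$. Some residue class $i\equiv o\pmod l$ contributes at most $c=\lceil n(L+2)/l\rceil$. The tensor product of the corresponding blocks lies in $U(q_o,c)$, so $\psi_n\in W_n$.

(b) Choose $l$ such that $S_l=S(\rho^{(l)})$ satisfies $(S_l+3)/l<R$. Let $f_j$ be the eigenvectors of $\rho^{(l)}$ with eigenvalues $p_j>0$. Their span contains $\psi_l$ almost surely. Put $w_j=\lceil-\log p_j\rceil$ and $\Lambda=\sum_jw_j|f_j\rangle\langle f_j|$.

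As in (a), almost surely for all large $n$ there is an offset $o$ for which the expectations of $\Lambda$ in the $q_o$ blocks sum to at most $n(S_l+2)/l$. Let $c=\lceil n(S_l+3)/l\rceil$. The squared distance of the product of these blocks from $U(q_o,c)$ is the probability that measurements of $\Lambda$ on the blocks sum to more than $c$. For fixed $\omega$ the outcomes are independent and bounded, and there are at most $n/l$ of them. By Hoeffding's inequality this probability is at most $2^{-2bn}$, where $b>0$ depends only on $l$ and $(w_j)$. ∎

*Proof of Theorem 1.* Proposition 3(a) and (B) show that the upper limit is at most $r$. For $0\le R<r$, Corollary 1 and Proposition 2 show that almost surely $QC^{\searrow0}(\psi_n)\le nR$ for only finitely many $n$. ∎

### 5.3 Stability of Rank

We regard the letters as variables $z=(z_1,\dots,z_m)\in\mathbb C^{md}$. For a set $\mathcal X$ of $D$ words of length $n$, a *minor of $\mathcal X$* is a $D\times D$ minor $P(z)$ of the matrix with columns $z_x$, $x\in\mathcal X$. A nonzero minor is an integer polynomial of degree $nD$, homogeneous in each letter.

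The first step shows that a large loss of numerical rank at one point makes every minor small on a whole neighbourhood of that point. It combines the enlargement of a subspace by local operators (compare [25]) with the kind of estimate used for interpolation determinants [18]. Put
$$\epsilon(\gamma)=h_2(\gamma)+2\gamma\log d.$$

**Lemma 3 (Minors Are Small Nearby).** *Let $0<\gamma\le\frac12$ and $0<\beta\le1$, and let $u_1,\dots,u_m$ be unit vectors. Suppose that a subspace $V$ satisfies*
$$D\ge2^{1+\epsilon(\gamma)n}\dim V,\qquad\operatorname{dist}(u_x,V)\le\beta^{\gamma n}\quad\text{for all }x\in\mathcal X.$$
*Then every minor $P$ of $\mathcal X$ satisfies $|P(z)|\le(4\beta^{\gamma/2})^{nD}$ whenever $\max_i\|z_i-u_i\|\le\beta$.*

**Proof.** Let $V^+$ be the sum of the spaces $BV$, where $B$ runs through all operators that act on at most $\gamma n$ sites. Then
$$\dim V^+\le2^{nh_2(\gamma)}d^{2\gamma n}\dim V\le D/2.$$
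Write $z_i=(1+B_i)u_i$ with $B_i=|z_i-u_i\rangle\langle u_i|$. Expanding the tensor product gives
$$z_x=\sum_{I\subset\{1,\dots,n\}}B_{x,I}\,u_x,$$
where $B_{x,I}$ acts on the sites in $I$ and has norm at most $\beta^{|I|}$. If $|I|\le\gamma n$, the term lies within $\beta^{\gamma n}$ of $V^+$. Otherwise its norm is at most $\beta^{\gamma n}$. So the orthogonal decomposition $z_x=z_x'+z_x''$ with $z_x'\in V^+$ satisfies $\|z_x'\|\le2^n$ and $\|z_x''\|\le2^n\beta^{\gamma n}$.

Expand the determinant by multilinearity into $2^D$ terms. A term with more than $D/2$ columns $z_x'$ vanishes. By Hadamard's inequality, each of the others has modulus at most $2^{nD}\beta^{\gamma nD/2}$. ∎

The second step shows that an integer polynomial can be this small only if it vanishes at the centre of the neighbourhood. Let $\|P\|$ be the sum of the moduli of the coefficients of $P$, and put
$$\operatorname{sz}(P)=\deg P+\log\|P\|,\qquad|P|_{\theta,\eta}=\max\{|P(z)|:|z_i-\theta_i|\le\eta\text{ for all }i\}.$$
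The following lemma is related to the criteria of Gelfond type with multiplicities [18, 27], from which we take the use of resultants. We give a full proof of the form we need.

**Lemma 4 (Small Value Estimate).** *Let $\theta\in\mathbb C^\nu$ and $\kappa>0$. There is $\eta_0>0$ such that*
$$|P|_{\theta,\eta}\ge\eta^{\kappa\operatorname{sz}(P)}\tag{3}$$
*for all $0<\eta\le\eta_0$ and all $P\in\mathbb Z[z_1,\dots,z_\nu]$ with $P(\theta)\ne0$. If $\theta$ has algebraic coordinates, there is a constant $C$ such that $|P(\theta)|\ge C^{-\operatorname{sz}(P)}$ for all such $P$.*

**Proof.** We may assume $\kappa\le1$ and $\eta<1$. Constants $C$ depend only on $\theta$.

*Step 1: algebraically independent coordinates.* We use induction on $\nu$. For $\nu=0$, a nonzero integer has modulus at least one. Let $\nu\ge1$.

It suffices to prove (3), for every $\kappa$, for irreducible polynomials. Indeed, the Mahler measure $M$ is multiplicative, and every complex polynomial $Q$ in $\nu$ variables satisfies [19]
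$$M(Q)\le|Q|_{0,1}\le\|Q\|\le2^{\nu\deg Q}M(Q).$$
Let $P=\pm\prod_iP_i$ be the factorization in $\mathbb Z[z]$. Applying these inequalities to $P_i(z)$ and to $P_i(\theta+\eta z)$ gives
$$\sum_i\operatorname{sz}(P_i)\le(\nu+1)\operatorname{sz}(P),\qquad|P|_{\theta,\eta}\ge2^{-\nu\deg P}\prod_i|P_i|_{\theta,\eta}.$$
Thus (3) for the factors, with $\kappa/(\nu+2)$ in place of $\kappa$, implies (3) for $P$ when $\eta$ is small.

Let $P$ be irreducible and $t=\operatorname{sz}(P)$. Only finitely many integer polynomials have $t<4/\kappa$, and (3) holds for them when $\eta$ is small. So assume $t\ge4/\kappa$, and suppose that (3) fails. Put $j_0=\lfloor\kappa t/2\rfloor\ge\kappa t/4$. Write $z=(y,z_\nu)$, $\theta=(\theta',\theta_\nu)$ and
$$P=\sum_{j=0}^pc_j(y)(z_\nu-\theta_\nu)^j,\qquad c_p\ne0.$$
Cauchy's estimates on discs of radii $1$ and $\eta$ give
$$|c_j|_{\theta',\eta}\le C^t\quad\text{for all }j,\qquad|c_j|_{\theta',\eta}\le\eta^{\kappa t/2}\quad\text{for }j\le j_0.\tag{4}$$
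We apply the induction hypothesis at $\theta'$ with $\kappa'=\kappa^2/128$.

The leading coefficient $c_p$ is a nonzero integer polynomial of size at most $t$. Hence $|c_p|_{\theta',\eta}\ge\eta^{\kappa't}$, and (4) forces $p>j_0$.

Now let $Q\in\mathbb Z[y]$ be the resultant of $P$ and $\partial P/\partial z_\nu$ with respect to $z_\nu$. It is nonzero because $P$ is irreducible. It is a Sylvester determinant of order $2p-1\le2t$, whose entries have degree at most $t$ and norm at most $t2^t$. Therefore $\operatorname{sz}(Q)\le8t^2$, and by induction
$$|Q|_{\theta',\eta}\ge\eta^{\kappa^2t^2/16}.$$

The resultant does not change when $z_\nu$ is translated, so we may also form the Sylvester matrix from the $c_j$. Its $j_0$ columns belonging to the powers $(z_\nu-\theta_\nu)^i$, $i<j_0$, contain only zeros and entries $c_j$ or $jc_j$ with $j\le j_0$. By (4),
$$|Q|_{\theta',\eta}\le C^{t^2}\eta^{j_0\kappa t/2}\le\big(C\eta^{\kappa^2/8}\big)^{t^2}.$$
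The two bounds are incompatible once $\eta$ is below a threshold that does not depend on $P$. This completes the induction.

*Step 2: general $\theta$.* The case $P=\pm1$ is trivial, so let $t=\operatorname{sz}(P)\ge1$ and $N=\deg P$. Write $\mathbb Q(\theta)=\mathbb Q(\xi)(\alpha)$, where $\xi$ is a transcendence basis and $\alpha$ has degree $e$ over $\mathbb Q(\xi)$.

Every rational function in $\mathbb Q(y)$ is holomorphic at $y=\xi$, and $\alpha$ is a simple root of its minimal polynomial. The implicit function theorem therefore gives a ring homomorphism $f\mapsto\hat f$ from $\mathbb Q(\theta)$ to the holomorphic germs at $\xi$, with $\hat\xi_i=y_i$ and $\hat f(\xi)=f$.

Let $b=(1,\alpha,\dots,\alpha^{e-1})^{\mathsf T}$. Choose $0\neq q\in\mathbb Z[y]$ and $A_i\in M_e(\mathbb Z[y])$ with
$$A_i(\xi)\,b=q(\xi)\theta_i\,b.$$
The $A_i$ commute, since they represent multiplications in a field. Put
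$$B=q^NP(A_1/q,\dots,A_\nu/q)\in M_e(\mathbb Z[y]),\qquad Q=\det B.$$
The matrix $B(\xi)$ represents multiplication by $q(\xi)^NP(\theta)\ne0$, so $Q\ne0$. The entries of $B$ have degree at most $CN$ and norm at most $C^N\|P\|$, so $\operatorname{sz}(Q)\le Ct$.

On a neighbourhood of $\xi$ that does not depend on $P$, we have $A_i(y)\hat b(y)=q(y)\hat\theta_i(y)\hat b(y)$ and $\hat b(y)\neq0$. Thus $q(y)^NP(\hat\theta(y))$ is an eigenvalue of $B(y)$. All eigenvalues have modulus at most $C^t$, so
$$|Q(y)|\le C^t\,|P(\hat\theta(y))|.\tag{5}$$
Enlarge $C$ so that it also bounds the Lipschitz constant of $\hat\theta$ near $\xi$. Step 1 with exponent $\kappa/(2C)$ then gives, for small $\eta$,
$$|P|_{\theta,\eta}\ge C^{-t}|Q|_{\xi,\eta/C}\ge C^{-t}(\eta/C)^{\kappa t/2}\ge\eta^{\kappa t}.$$
If $\theta$ is algebraic, there are no variables $y$ and $Q$ is a nonzero integer. Then (5) is the last assertion. ∎

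*Proof of Theorem 3.* Choose $\gamma\in(0,\frac12]$ with $\epsilon(\gamma)\le\varepsilon$. Apply Lemma 4 at $u\in\mathbb C^{md}$ with $\kappa=\gamma/(8+8\log d)$. Fix $0<\eta\le\min\{\eta_0,1/d\}$ with $4\eta^{\gamma/8}<1$. Put $\beta=\sqrt\eta$ and $a=\gamma\log(1/\beta)$.

If the theorem fails, there is a set $\mathcal X$ of $D>2^{1+\varepsilon n}\dim V$ words whose vectors $u_x$ are linearly independent and lie within $2^{-an}=\beta^{\gamma n}$ of $V$. Choose a minor $P$ of $\mathcal X$ with $P(u)\ne0$. The entries of the matrix are monomials and $D\le d^n$, so
$$\operatorname{sz}(P)\le nD+\log D!\le(1+\log d)\,nD.$$
On the polydisc of radius $\eta$ about $u$ we have $\|z_i-u_i\|\le\sqrt d\,\eta\le\beta$. Lemmas 3 and 4 give
$$\eta^{\gamma nD/8}\le|P|_{u,\eta}\le\big(4\eta^{\gamma/4}\big)^{nD},$$
which contradicts the choice of $\eta$.

For algebraic letters, suppose instead that $D>2\dim V$. Split each column $u_x$ along $V$ and $V^\perp$, and expand as at the end of the proof of Lemma 3. With the last assertion of Lemma 4 this gives
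$$C^{-(1+\log d)nD}\le|P(u)|\le2^D2^{-anD/2},$$
which is false when $a$ is a sufficiently large constant. ∎

### 5.4 The Accuracy Threshold

*Proof of Theorem 2.* The integer $k=2^{\lceil an\rceil+1}$ has a description of $O(\log n)$ bits. Hence (i) follows from Proposition 3(b) and (2), with any $0<a<b$. The upper bound in (ii) follows in the same way from Proposition 3(a).

For the lower bound in (ii), let $a_1$ be the constant of Theorem 3 and put $a_0=2a_1+2\log d+3$. Let $a\ge a_0$, $0\le R<r-\varepsilon$ and $c=\lfloor nR\rfloor$. By (A) and Lemma 2, the vectors $u_x$ with $QC^{2^{-an}}(u_x)\le c$ all lie within distance
$$2^{c+1}\sqrt{2\cdot2^{-an}}\le2^{-a_1n}$$
of one subspace of dimension less than $2^{c+1}$. By Theorem 3 they span a space of dimension at most $4\cdot2^{n(R+\varepsilon)}$. By Proposition 2, almost surely $\psi_n$ belongs to this space for only finitely many $n$. For algebraic letters the same argument applies with $\varepsilon=0$.

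For (iii), let $\Omega$ be the unit circle with its uniform measure, and put
$$Tz=\alpha z,\qquad\alpha=\frac{3+4i}5,\qquad v(z)\propto|0\rangle+e^z|1\rangle.$$
The number $\alpha$ is not an algebraic integer. It is therefore not a root of unity, so $T$ is ergodic. For the same reason the $2^n$ numbers $p_x=\sum_jx_j\alpha^{j-1}$, $x\in\{0,1\}^n$, are distinct. Now
$$\psi_n(z)\propto\sum_xe^{p_xz}|x\rangle,\tag{6}$$
and the entire functions $e^{p_xz}$ are linearly independent. So a proper subspace contains $\psi_n(z)$ for only finitely many $z\in\Omega$. Hence $L(\psi_n)=n$ and $r=1$.

On the other hand, the right side of (6) has norm at least one, and $|p_x|\le n$. For large $n$, keeping the first $n^2$ terms of each exponential series changes it by at most
$$2^{n/2}\cdot2\,(e/n)^{n^2}\le2^{-n^2-1}.$$
The truncated vector lies in the complex span of the real and imaginary parts of the vectors $\sum_xp_x^j|x\rangle$, $0\le j<n^2$. These have rational entries, so their spans form an explicit sequence of dimension at most $2n^2$. This shows that $s=0$, and (2) gives $QC^{2^{-n^2}}(\psi_n)=O(\log n)$. ∎

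### 5.5 Dependence on the Letters

We use Bombieri's method [7] for finding a hypersurface of low degree through the points where a polynomial has high multiplicity. It relies on the following theorem.

**Theorem 5 (Hörmander–Bombieri, [22, Thm. 4.4.4]).** *Let $\varphi$ be plurisubharmonic on $\mathbb C^\nu$, and let $e^{-\varphi}$ be integrable near $\theta$. There is an entire function $H$ with $H(\theta)=1$ and*
$$\int_{\mathbb C^\nu}|H|^2e^{-\varphi}(1+|z|^2)^{-3\nu}<\infty.$$

*Proof of Theorem 4.* Extend $r$ to tuples of nonzero letters by normalizing them. Let $Z$ be the set of such tuples with $r\le c$. Let $\theta$ be a tuple of nonzero letters in the Zariski closure of $Z$. We show that $r(\theta)\le c$.

Fix $\gamma\in(0,\frac12]$, and put $\epsilon=\epsilon(\gamma)$, $\kappa=\gamma/2$ and $\nu=md$. The polynomials of degree at most $\nu/\kappa+3\nu$ form a finite-dimensional space. So there is a finite set $Z_0\subset Z$ such that each of them that vanishes on $Z_0$ also vanishes on $Z$, and hence at $\theta$.

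For each $u\in Z_0$, Proposition 3(a) supplies spaces $W_n(u)$ of dimension at most $2^{n(c+\epsilon)}$ for large $n$. Put
$$V_n=\operatorname{span}\{\theta_x:u_x\in W_n(u)\text{ for all }u\in Z_0\}.$$
Almost surely, the string emitted with the letters $\theta$ lies in $V_n$ for all large $n$. We claim that $D=\dim V_n$ is less than $2^{1+n(c+2\epsilon)}$ for large $n$.

Suppose not. Choose $D$ of the words defining $V_n$ and a minor $P$ with $P(\theta)\ne0$. Let $N=nD$ be its degree. For $u\in Z_0$, Lemma 3 applies to the normalized letters with $V=W_n(u)$ and every $\beta$. Since $P$ is homogeneous in each letter, it follows that $P$ vanishes to order at least $\kappa N$ at $u$.

Apply Theorem 5 with
$$\varphi=\frac{2\nu}{\kappa N}\ln|P|.$$
We have $e^{-\varphi}\ge C^{-1}(1+|z|)^{-2\nu/\kappa}$ for some $C$. By the mean value inequality and Liouville's theorem, $H$ is a polynomial of degree at most $\nu/\kappa+3\nu$. Near $u\in Z_0$ we have $e^{-\varphi}\ge C^{-1}|z-u|^{-2\nu}$, which is not integrable, so $H(u)=0$. The choice of $Z_0$ now gives $H(\theta)=0$, a contradiction.

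The claim and Proposition 2 give $r(\theta)\le c+2\epsilon$. Letting $\gamma\to0$ shows that $\theta\in Z$.

The set $Z$ is invariant under rescaling each letter, so its ideal is multihomogeneous. It is also invariant under all field automorphisms of $\mathbb C$, because these preserve the rank of every set of words, and the ranks determine $L(\psi_n)$. The reduced echelon basis of each graded piece of the ideal is therefore fixed by all automorphisms of $\mathbb C$. Hence it has rational coefficients. Hilbert's basis theorem completes the proof. ∎

### 5.6 Bernoulli Sources

The variational formula in Proposition 1 extends the radial isotropic position of Forster [12]. The resulting additivity is akin to the tensor product theorems for Harder–Narasimhan filtrations [2, 11]. We give a direct proof, using a functional known as a weighted Rényi divergence radius [21].

*Proof of Proposition 1.* By Lemma 1(c) and the invariance of $L$, we have $S(\rho_g)\le L(v)$. For the converse, replace $\mathcal K$ by the smallest subspace that contains $v$ almost surely. For $t>0$ and an invertible density operator $\tau$, put
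$$I_t(\tau)=\frac1t\,\mathbb E\log\langle v|\tau^{-t}|v\rangle.$$
The integrand is nonnegative. If $\tau$ tends to a singular operator, the integrand tends to infinity for every $v$ outside the range of that operator. By Fatou's lemma, $I_t(\tau)\to\infty$. So $I_t$ has an invertible minimizer $\tau_t$.

Substituting $\tau\propto(g^*g)^{-1/t}$ shows that $g=\tau_t^{-t/2}$ minimizes
$$\mathbb E\ln\|gv\|^2+t\ln\operatorname{Tr}(g^*g)^{-1/t}.$$
For Hermitian $A$, the derivative along $e^{yA}g$ at $y=0$ is $2\operatorname{Tr}A(\rho_g-\tau_t)$. Hence $\rho_g=\tau_t$.

Let $\tau$ be a limit point of $\tau_t$ as $t\to\infty$, and let $\tau_*$ be as in the proof of Lemma 1(c). For $t\ge t_0$, the monotonicity of power means gives
$$I_{t_0}(\tau_t)\le I_t(\tau_t)\le I_t(\tau_*)\le L(v).$$
So $\tau$ is invertible and $I_{t_0}(\tau)\le L(v)$. As $t_0\to\infty$, $I_{t_0}(\tau)$ increases to the expected base length of the code given by the spectral decomposition of $-\log\tau$. By (1) and the equality case of Gibbs' inequality, $\tau$ has spectrum $(\lambda_j)$. Thus $\sup_gS(\rho_g)\ge S(\tau)=L(v)$.

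Finally, by independence, applying $g^{\otimes n}$ to $\psi_n$ and normalizing gives the average state $\rho_g^{\otimes n}$. So $L(\psi_n)\ge nL(v)$, and Lemma 1(b) gives equality. The remaining assertions follow from Lemma 1(c) and Definition 1. ∎

**Example.** Concatenate independent, uniformly chosen pairs from $\{11,22,34,43\}$, and start at a uniformly chosen position of the first pair. This is a stationary ergodic process. Take
$$u_1=|0\rangle,\quad u_2=|1\rangle,\quad u_3\propto|0\rangle+|1\rangle,\quad u_4\propto|0\rangle+\zeta|1\rangle,\qquad\zeta\ne0,1.$$
Propositions 2 and 3(a) characterize $r$ by the growth of subspaces, and an unpaired letter at either end changes dimensions by a bounded factor. So $r$ is half the rate of the Bernoulli source of pairs. For $\zeta\ne-1$ the four pair vectors are linearly independent, and $r=1$. For $\zeta=-1$ they span a space of dimension three, any three of them are independent, and $r=\frac12\log3$. Thus $r$ jumps although the letters remain distinct.

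## 6. Summary and Perspectives

For ergodic sources of pure signal states, Brudno's theorem holds for $QC^{\searrow0}$ in its original almost sure form, with the span entropy rate in place of the von Neumann entropy rate. This rate depends on the emitted ensemble and not only on its average state. For independent letters it is the supremum of the von Neumann entropies obtained by applying an invertible linear map to the letters and renormalizing them. For finite alphabets it depends algebraically on the letters, and the cost of reaching accuracy $2^{-an}$ approaches it as $a\to\infty$.

Two questions about intermediate accuracies remain open. We have not shown that $\frac1nQC^{2^{-an}}(\psi_n)$ converges for every fixed $a$. The packing argument does not apply directly, because the error of a concatenation is governed by its worst block. We also do not know whether $\varepsilon=0$ is allowed in Theorem 2(ii) for transcendental letters.
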